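# Pro-KLShampoo Revisited: Convergence from an Angle Bound and Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Pro-KLShampoo (Sun and Wei, 2026) combines a Kronecker-preconditioned step on a tracked subspace with a whitened, orthogonalized step on the complement. Its convergence proof carries the true gradient and the noise separately through the whitening, establishes descent in preconditioned norms, and then converts back. We show that this passage can be skipped. The orthogonalized step satisfies a deterministic angle bound against the *raw sampled* gradient, and Jensen's inequality transfers that bound to the true gradient. The result is a self-contained proof of about one page, with the same assumptions, step size and stationarity measure. The constant in the $O(1/\sqrt T)$ term drops from $2$ to $3/2$, and the noise floor is halved. An example shows that the new floor is optimal.

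## 1 Introduction

Matrix optimizers commonly either precondition the gradient, as Shampoo (Gupta et al., 2018) and KL-Shampoo (Lin et al., 2025) do, or orthogonalize it, as Muon does (Jordan et al., 2024). Pro-KLShampoo composes the two operations. Sun and Wei (2026, Theorem 1) prove that it reaches a noise floor at rate $O(1/\sqrt T)$ on smooth nonconvex objectives, and theirs is the only proof we know. Most of its work goes into the orthogonalized step, which is nonlinear in the sample and need not share the sample's singular vectors.

Our observation is that this work depends on the order of two operations: removing the preconditioner and removing the noise. If the noise is removed first, it must be estimated in whitened coordinates, and the outcome must be unwhitened afterwards. If the preconditioner is removed first, what remains is a norm of an unbiased sample, and convexity suffices. Our contributions:

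1. We replace the perturbation analysis of the orthogonalized step by a chain of three inequalities, Eq. (3), in which the noise never meets the preconditioner.
2. We deduce the theorem of Sun and Wei with smaller constants (Theorem 1). Appendix B contains the entire proof, including the spectral bound on the preconditioners, and assumes none of their lemmas.
3. Separately from that proof, we show that the constant in the resulting noise floor cannot be lowered (Proposition 1).

## 2 Background

The symbols $\|\cdot\|_{\mathrm{op}}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ stand for the operator, Frobenius and nuclear norms, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. A *contraction* is a matrix of operator norm at most one. Given a compact SVD $M=\sum_i s_iu_iv_i^\top$ with all $s_i>0$, set $\mathrm{polar}(M)=\sum_i u_iv_i^\top$. In particular, $\mathrm{polar}(0)=0$.

### 2.1 The Pro-KLShampoo iteration

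Fix $1\le r<n$, $\alpha_{\mathrm{kl}}>0$ and $\beta\in(0,1)$, and put $c_a=\sqrt{\max(1,m/n)}$ and $k=\min(m,n-r)$. At step $t$ the method holds weights $W_t\in\mathbb R^{m\times n}$, a matrix $U_t\in\mathbb R^{n\times r}$ with orthonormal columns, and positive definite preconditioners $L_t\in\mathbb R^{m\times m}$ and $S_t\in\mathbb R^{r\times r}$. Let $P_t=I-U_tU_t^\top$. Given a stochastic gradient $G_t$, the weights move by

$$
\begin{gathered}
W_{t+1}=W_t-\eta\,(\alpha_{\mathrm{kl}}V_t+c_aO_t),\\
V_t=L_t^{-1/2}G_tU_tS_t^{-1/2}U_t^\top,\qquad O_t=\mathrm{polar}\big(L_t^{-1/2}G_tP_t\big).
\end{gathered}\tag{1}
$$

The original formula has a further positive scalar $\mu_t^{-1/2}$ inside the polar factor, where it has no effect.

**State update.** This recursion enters the convergence proof only through Lemma 2. For each $Z\in\{L,S\}$ the method stores a running average $Z$, a matrix $Q_Z$ that is initially orthogonal, and a vector $\lambda_Z$ that initially lists the eigenvalues of $Z_0$. With $A_Z=Q_Z\,\mathrm{Diag}(\lambda_Z)^{-1}Q_Z^\top$, it forms

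$$
\Delta_L=\tfrac1n\,G\,(UA_SU^\top+\mu^{-1}P)\,G^\top,\qquad
\Delta_S=\tfrac1m\,(GU)^\top A_L\,(GU),\tag{2}
$$

and changes the state by four operations.

- *Averaging:* $Z\gets\beta Z+(1-\beta)\Delta_Z$ and $\lambda_Z\gets\beta\lambda_Z+(1-\beta)\,\mathrm{diag}(Q_Z^\top\Delta_ZQ_Z)$. The scalar $\mu$ has its own average, whose form we do not need.
- *Tracking:* with $U_+=\mathrm{qr}\big(\beta US+\frac{1-\beta}{m}G^\top A_LGU\big)$ and $R=U^\top U_+$, set $S\gets R^\top SR$, $Q_S\gets R^\top Q_S$ and $U\gets U_+$.
- *Refreshing:* periodically, $Q_Z\gets\mathrm{qr}(ZQ_Z)$.
- *Clipping:* eigenvalues below $C^{-2}$, including $\mu$, are raised to $C^{-2}$.

Here $\mathrm{qr}$ returns the orthonormal factor of a QR decomposition. Sun and Wei's analysis identifies $\lambda_L,\lambda_S$ with the spectra of the preconditioners in (1). Our proof applies whether those preconditioners are the running averages themselves or positive definite matrices with spectra $\lambda_L,\lambda_S$.

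### 2.2 Assumptions

Let $\mathcal F_t=\sigma(G_0,\dots,G_{t-1})$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. As stipulated by Sun and Wei (2026, §3.4), the state used in (1) is $\mathcal F_t$-measurable, so it has not yet absorbed $G_t$. Their hypotheses are as follows, with (iii)–(v) holding almost surely for every $t\ge0$.

- **(i)** $f^*=\inf f$ is finite.
- **(ii)** $f(W')\le f(W)+\langle\nabla f(W),W'-W\rangle+\frac{L_{\mathrm{op}}}2\|W'-W\|_{\mathrm{op}}^2$ for all $W,W'$.
- **(iii)** $\mathbb E_tG_t=\nabla f(W_t)$ and $\mathbb E_t\|G_t-\nabla f(W_t)\|_F^2\le\sigma_F^2$.
- **(iv)** $\|G_t\|_{\mathrm{op}}\le G_{\max}$.
- **(v)** The eigenvalues of $L_t,S_t$, their stored values $\lambda_L,\lambda_S$, and $\mu_t$ are at least $C^{-2}$.

We also keep their constants:

$$
\begin{gathered}
\Delta_0=f(W_0)-f^*,\qquad
\Theta=\max\big(\|L_0\|_{\mathrm{op}},\,\|S_0\|_{\mathrm{op}},\,\mu_0,\,C^2G_{\max}^2\big),\\
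\sigma_{kl}^2=\sup_t\,\operatorname{ess\,sup}\,\mathbb E_t\big\|L_t^{-1/2}G_tU_tS_t^{-1/2}\big\|_{\mathrm{op}}^2,\qquad
K=c_a^2+\alpha_{\mathrm{kl}}^2\sigma_{kl}^2.
\end{gathered}
$$

By (iv) and (v), $\sigma_{kl}\le C^2G_{\max}$ and the steps are bounded. All expectations below are therefore finite.

## 3 A Short Proof: Exploiting Alignment with the Sample

This section states the angle bound, explains how it is averaged, and gives the convergence theorem that follows.

### 3.1 Alignment of the orthogonalized step

For a vector, preconditioning and then normalizing gives a direction whose cosine with the original vector is at least the reciprocal of the condition number (Nocedal and Wright, 2006, §3.2). The same holds for a matrix, with orthogonalization in place of normalization.

**Lemma 1 (Angle bound).** *If $C^{-2}I\preceq L\preceq\Theta I$, then every $X\in\mathbb R^{m\times n}$ satisfies*

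$$
\|X\|_*\le C\sqrt\Theta\,\big\langle X,\ \mathrm{polar}(L^{-1/2}X)\big\rangle .
$$

The proof is a single display (Appendix B.1). The lower spectral bound is assumption (v), and the recursion supplies the upper one.

**Lemma 2 (Spectral ceiling).** *Under (iv) and (v), $L_t\preceq\Theta I$ and $S_t\preceq\Theta I$ for all $t$.*

Sun and Wei establish this bound too. We reprove it in Appendix B.2.

### 3.2 Recover the true gradient by convexity

Drop the index $t$ and write $g=\nabla f(W_t)$. We apply Lemma 1 to the sample $X=GP$, without splitting it into signal and noise. The analysis of the complement then consists of Jensen's inequality, the angle bound and Cauchy–Schwarz, in that order:

$$
\boxed{\ \frac{\|gP\|_*}{C\sqrt\Theta}\ \le\ \frac{\mathbb E_t\|GP\|_*}{C\sqrt\Theta}\ \le\ \mathbb E_t\langle G,O\rangle\ \le\ \mathbb E_t\langle g,O\rangle+\sqrt k\,\sigma_F.\ }\tag{3}
$$

The left end is already the quantity that the theorem measures. The right end contains the inner product that smoothness requires.

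**Comparison with the original argument.** Sun and Wei split $L^{-1/2}GP$ into a whitened gradient and a whitened noise. This produces two error terms, which they control through nuclear-to-Frobenius rank estimates, submultiplicativity and the matrix Hölder inequality. They arrive at a descent proposition for $\|L^{-1/2}gP\|_*$ and $\|L^{-1/4}gU\|_F^2$, and a two-part scaling lemma then removes the powers of $L$.

In (3) the whitened error term does not arise, and no preconditioned stationarity measure has to be introduced or converted. The missing error term accounts for exactly half of their noise floor.

### 3.3 Convergence analysis

The stationarity measure of Sun and Wei is

$$
\Psi_t=\frac{c_a}{C\sqrt\Theta}\,\|\nabla f(W_t)P_t\|_*+\frac{\alpha_{\mathrm{kl}}}{\Theta}\,\|\nabla f(W_t)U_t\|_F^2 .
$$

Since $P_t+U_tU_t^\top=I$, it is zero exactly at stationary points.

**Theorem 1 (Convergence with sharper constants).** *Under (i)–(v), for every $T\ge1$, iteration (1) with $\eta=\sqrt{\Delta_0/(TL_{\mathrm{op}}K)}$ satisfies*

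$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Psi_t\ \le\ \frac32\sqrt{\frac{\Delta_0L_{\mathrm{op}}K}{T}}+c_a\sqrt k\,\sigma_F.\tag{4}
$$

Appendix B.3 gives the proof. Theorem 1 of Sun and Wei is (4) with the coefficients $3/2$ and $1$ both replaced by $2$, so it follows at once. No other argument can reduce the second coefficient further.

**Proposition 1 (Optimality of the floor).** *Fix $m,n,r,\alpha_{\mathrm{kl}},\beta$ and any $\gamma<1$. There is an instance satisfying (i)–(v), with $\sigma_F>0$, on which the left side of (4) is at least $\gamma\,c_a\sqrt k\,\sigma_F$ for every $T$.*

The instance is constructed in Appendix C.

## 4 Conclusion

The convergence of Pro-KLShampoo reduces to a deterministic angle bound for the sampled gradient. Applying that bound before taking expectations removes the analysis in whitened coordinates and gives the optimal constant in the noise floor.

**Limitations.** Like the original theorem, ours concerns exact orthogonalization, no momentum, and a state fixed before the current sample is drawn. Proposition 1 addresses only the floor. We make no optimality claim for the coefficient $3/2$ or for the weights in $\Psi_t$.

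## Appendix A. Related work

**The original analysis.** The algorithm, the stationarity measure, the theorem with its original constants, and the induction behind Lemma 2 are due to Sun and Wei (2026). Both halves of Lemma 1 have counterparts in their proof, but they act there on different matrices: an SVD estimate on the sample, and a scaling inequality on the true gradient. What we add is to apply both to the sample and to reach the true gradient by Jensen's inequality. For the subspace term we borrow the Kronecker eigenvalue argument that they use for their variant without orthogonalization.

**Angle conditions.** The vector form of Lemma 1 is classical (Nocedal and Wright, 2006). The closest stochastic result we know is Lemma 4.9 of Fang et al. (2026), which treats normalized preconditioned vector steps under a condition-number bound and has a factor $2$ on the gradient error. Shumaylov et al. (2026) derive convergence from an alignment condition for matrix updates that keep the singular vectors of the exact gradient.

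**Normalized and orthogonalized stochastic methods.** Summing a smoothness inequality is the standard route to nonconvex rates (Ghadimi and Lan, 2013). Bounding the effect of noise through the bounded size of the step is familiar from sign and normalized methods (Bernstein et al., 2018; Cutkosky and Mehta, 2020) and from analyses of Muon (Kovalev, 2025; Pethick et al., 2025; Shen et al., 2025). Two-point noise, which we use in Appendix C, is a known source of counterexamples for sign and clipped methods (Karimireddy et al., 2019; Koloskova et al., 2023).

## Appendix B. Proofs for §3

### B.1 Proof of Lemma 1 (angle bound)

Take a compact SVD $L^{-1/2}X=\sum_is_iu_iv_i^\top$, so that $X=\sum_is_i(L^{1/2}u_i)v_i^\top$. The triangle inequality, the bounds $C^{-1}I\preceq L^{1/2}\preceq\sqrt\Theta\,I$, and the orthonormality of the $v_i$ give

$$
\|X\|_*\le\sum_is_i\|L^{1/2}u_i\|_2\le\sqrt\Theta\sum_is_i\le C\sqrt\Theta\sum_is_i\,u_i^\top L^{1/2}u_i=C\sqrt\Theta\,\Big\langle X,\sum_iu_iv_i^\top\Big\rangle.\qquad\blacksquare
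$$

### B.2 Proof of Lemma 2 (spectral ceiling)

Each $Q_Z$ is always a contraction: it starts orthogonal, and is only ever reset to an orthogonal matrix or multiplied by the contraction $R^\top$. By (v), the matrices $A_L$, $A_S$ and $UA_SU^\top+\mu^{-1}P$ are therefore all $\preceq C^2I$. Then (2) and (iv) give $\Delta_Z\preceq C^2G_{\max}^2I\preceq\Theta I$, so the diagonal entries of $Q_Z^\top\Delta_ZQ_Z$ are also at most $\Theta$.

The bounds $Z\preceq\Theta I$ and $\max_i\lambda_{Z,i}\le\Theta$ hold initially. Averaging preserves them by convexity. Tracking preserves them because $R$ is a contraction, and clipping does so because $C^{-2}\le\|L_0\|_{\mathrm{op}}\le\Theta$. Refreshing changes neither $Z$ nor $\lambda_Z$. $\blacksquare$

### B.3 Proof of Theorem 1 (convergence)

Fix $t$, drop it from the notation, and put $g=\nabla f(W_t)$ and $D=\alpha_{\mathrm{kl}}V+c_aO$. The rows of $O$ lie in the range of $P$, and its nonzero singular values equal one. Hence $OP=O$, $\|O\|_{\mathrm{op}}\le1$ and $\|O\|_F\le\sqrt k$.

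*Complement.* We check the three inequalities in (3). The first is Jensen's inequality, since $\mathbb E_t[GP]=gP$. The second is Lemma 1 with $X=GP$, which applies by (v) and Lemma 2, together with $\langle GP,O\rangle=\langle G,O\rangle$. The third holds because

$$
\mathbb E_t\langle G-g,O\rangle\le\sqrt k\;\mathbb E_t\|G-g\|_F\le\sqrt k\,\sigma_F .
$$

*Subspace.* The matrix $V$ is linear in $G$, and $L^{-1/2}\otimes S^{-1/2}\succeq\Theta^{-1}I$ by Lemma 2. Thus

$$
\mathbb E_t\langle g,V\rangle=\big\langle gU,\ L^{-1/2}(gU)S^{-1/2}\big\rangle\ge\Theta^{-1}\|gU\|_F^2 .
$$

Together with (3), this gives $\mathbb E_t\langle g,D\rangle\ge\Psi_t-c_a\sqrt k\,\sigma_F$.

*Step length.* Since $U^\top P=0$, we have $VO^\top=0$, and so

$$
\mathbb E_t\|D\|_{\mathrm{op}}^2=\mathbb E_t\big\|\alpha_{\mathrm{kl}}^2VV^\top+c_a^2OO^\top\big\|_{\mathrm{op}}\le\alpha_{\mathrm{kl}}^2\sigma_{kl}^2+c_a^2=K .
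$$

*Summation.* Assumption (ii) now yields

$$
\mathbb E_tf(W_{t+1})\le f(W_t)-\eta\big(\Psi_t-c_a\sqrt k\,\sigma_F\big)+\tfrac12\eta^2L_{\mathrm{op}}K .
$$

Take expectations, sum over $t<T$, and use $f(W_T)\ge f^*$. For any $\eta>0$,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Psi_t\le\frac{\Delta_0}{\eta T}+\frac{\eta L_{\mathrm{op}}K}{2}+c_a\sqrt k\,\sigma_F .
$$

If $\Delta_0>0$, the stated step size gives (4). If $\Delta_0=0$, then $\eta=0$, the iterates stay at a minimizer, and every $\Psi_t$ is zero. $\blacksquare$

## Appendix C. Proof of Proposition 1 (optimality of the floor)

*The instance.* Let $J\in\mathbb R^{m\times n}$ have ones in its first $k$ diagonal positions and zeros elsewhere. Define

$$
x(W)=\tfrac1k\langle W,J\rangle,\qquad h(x)=\tfrac12\sqrt{1+x^2},\qquad f(W)=k\,h(x(W)).
$$

Then $\nabla f(W)=h'(x(W))J$, with $|h'|<\frac12$ and $0<h''\le\frac12$. Since $|x(W)|\le\|W\|_{\mathrm{op}}$, assumptions (i) and (ii) hold with $f^*=L_{\mathrm{op}}=k/2$.

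Write $x_t=x(W_t)$ and take $G_t=(h'(x_t)+\varepsilon_t/2)J$, where the $\varepsilon_t$ are independent uniform signs. Then (iii) and (iv) hold with $\sigma_F=\sqrt k/2$ and $G_{\max}=1$.

Start from $W_0=x_0J$ with $x_0>4$, and let $U_0$ consist of the last $r$ columns of $I_n$. Take $L_0=I$, $S_0=I$ and $\mu_0=1$, and enforce (v) by clipping with $C=1$. Then $\Theta=1$, so $L_t=I$ for all $t$ by Lemma 2.

*The trajectory.* We have $JU_0=0$ because $k\le n-r$. Whenever $JU=0$, tracking returns $\mathrm{qr}(\beta US)$, which has the same range as $U$. Hence $JU_t=0$ for all $t$, and

$$
V_t=0,\qquad K=c_a^2,\qquad O_t=\varepsilon_tJ,\qquad \Psi_t=c_ak\,|h'(x_t)| .
$$

Thus $x_t=x_0-\eta c_a\sum_{s<t}\varepsilon_s$ is a symmetric random walk. For $t<T$, its variance is at most

$$
T\eta^2c_a^2=\Delta_0/L_{\mathrm{op}}=\sqrt{1+x_0^2}-1\le x_0 .
$$

Chebyshev's inequality gives $\Pr(x_t<x_0/2)\le4/x_0$. Since $h'$ is increasing,

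$$
\mathbb E\,\Psi_t\ge c_ak\,(1-4/x_0)\,h'(x_0/2).
$$

The right side does not depend on $t$ or $T$, and it tends to $c_ak/2=c_a\sqrt k\,\sigma_F$ as $x_0\to\infty$. Choosing $x_0$ large enough proves the proposition. $\blacksquare$
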